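# Talagrand-Type Concentration for Strongly Rayleigh Sampling Designs, with an Application to Transductive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the supremum of an empirical process concentrates around its own expectation under every strongly Rayleigh sampling design and for every bounded function class. These designs include stratified, rejective, Sampford and pivotal sampling, and all determinantal designs of fixed size. The inequality is two-sided, accounts for the variance, and has absolute constants. It has the form that Massart gave to Talagrand's inequality, with $\epsilon^{-3}$ in place of $\epsilon^{-1}$ in the last term. We deduce a transductive excess risk bound whose leading term is the localized complexity of the design actually used.

## 1 Introduction

Localized risk bounds rest on Talagrand's (1996) inequality, by which the supremum of an empirical process stays close to its mean when the functions have small variance. Tolstikhin, Blanchard and Kloft (2014) brought localization to transductive learning, where the training set is drawn uniformly without replacement from a known finite population. Their Talagrand-type inequality comes from Hoeffding's (1963) reduction, so it is centered at the mean for sampling *with* replacement. They asked for concentration around the true mean at all sample sizes, and whether the smaller complexity of sampling without replacement can improve risk bounds.

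These questions matter most when sampling is not uniform. A learner who sees all inputs can choose which ones to label: it can stratify them, weight them, or spread the labels out with a determinantal process. The purpose of such a design is to make the empirical process smaller than it is under independent sampling. A bound obtained by reduction to independent sampling cannot show this gain.

We prove concentration around the true mean for all *strongly Rayleigh* designs, the standard class of negatively dependent designs. No condition is placed on the inclusion probabilities, the sampling fraction, or the signs or entropy of the functions. Signs matter because excess losses take both.

## 2 The Setting and State of the Art

Identify the population with $\{1,\dots,N\}$. A *design* is the law of a random subset $S$ of fixed size $m$. We write $\pi_i=\mathbb P\{i\in S\}$ and discard points with $\pi_i=0$. A random set $S$ is *strongly Rayleigh* (Borcea, Brändén and Liggett, 2009) if
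$$\mathbb E\prod_{i\in S}z_i\ne0\qquad\text{whenever }\operatorname{Im}z_i>0\text{ for all }i .$$
Examples are uniform and stratified sampling without replacement, and rejective, Sampford and fixed-order pivotal sampling (Brändén and Jonasson, 2012). So are the determinantal designs $\mathbb P\{S=A\}\propto\det M_{A,A}$ with $M$ positive semidefinite (Anari, Oveis Gharan and Rezaei, 2016), which include random spanning trees.

In transductive learning, a hypothesis $h$ from a countable class $\mathcal H$ has loss $\ell_h(i)\in[0,1]$ at point $i$. Its overall error, and the unbiased Horvitz–Thompson estimate of that error, are
$$L_N(h)=\frac1N\sum_{i=1}^N\ell_h(i),\qquad \hat L_m(h)=\frac1N\sum_{i\in S}\frac{\ell_h(i)}{\pi_i}.$$
The learner outputs a minimizer $\hat h_m$ of $\hat L_m$.

### 2.1 State of the Art and Related Work

For uniform sampling, Polaczyk (2023) proved a Bennett-type inequality around the true mean. Yang (2026) obtained localized risk bounds for all training and test sizes. For rejective sampling, Bertail and Clémençon (2019) treated single functions, and Adamczak and Polaczyk (2021) proved the convex distance inequality.

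Less is known for general strongly Rayleigh designs. Pemantle and Peres (2014) showed that Lipschitz functions of $S$ deviate by $O(\sqrt m)$. The modified log-Sobolev inequalities of Hermon and Salez (2019) and Cryan, Guo and Mousa (2021) recover this bound. Adamczak and Polaczyk (2021) extended it to fixed coordinate weights. See Ercan (2026) for matrix concentration and further functional inequalities. The Lipschitz bounds see only the envelope of a class, so they do not improve when its variance is small.

To go further, Adamczak and Polaczyk require a rapidly mixing chain that changes every coordinate at a bounded rate. They construct one for rejective sampling. Our argument needs no such chain.

## 3 Concentration Inequalities for Strongly Rayleigh Designs

Let $X_1,\dots,X_m$ be independent with $\mathbb P\{X_k=i\}=\pi_i/m$. For a set $A$ write $f(A)=\sum_{i\in A}f(i)$. Let $\mathcal F$ be a countable class of functions with values in $[-1,1]$ and $\mathbb Ef(X_1)=0$. Put
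$$Q_m'=\sup_{f\in\mathcal F}f(S),\qquad \sigma^2=\sup_{f\in\mathcal F}\mathbb Ef^2(X_1),\qquad R=\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{k=1}^mf(X_k)\Big| .$$
Throughout, $K$ and $c$ are positive absolute constants that may change from line to line.

### 3.1 The New Inequalities

**Theorem 1.** *Let the design be strongly Rayleigh. For all $t\ge1$ and $\epsilon\in(0,1]$, with probability at least $1-e^{-t}$,*
$$\big|Q_m'-\mathbb EQ_m'\big|\le\epsilon R+K\sqrt{m\sigma^2t}+\frac{Kt}{\epsilon^3}.\tag{1}$$
*In particular, with the same probability,*
$$\big|Q_m'-\mathbb EQ_m'\big|\le K\Big(\sqrt{m\sigma^2t}+R^{3/4}t^{1/4}+t\Big).\tag{2}$$
*The same bounds hold for $\sup_f\{a_f+f(S)\}$, for any numbers $a_f$ bounded from above.*

For sparse classes the method gives a bound that does not involve $R$.

**Theorem 2.** *Let the design be strongly Rayleigh. Let $Z=\max_f\{a_f+f(S)\}$ over a finite class of functions, not necessarily centered, with $|f|\le1$ and $\sum_i|f(i)|\le L$. For all $t\ge1$, with probability at least $1-e^{-t}$,*
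$$|Z-\mathbb EZ|\le KL^{2/3}t^{1/3}.$$

Theorem 2 covers every Hamming 1-Lipschitz function $Z$ on $\{0,1\}^N$ whose value at each $y$ is certified, as a lower bound, by a set $I(y)$ of at most $L$ coordinates. Indeed, such a function equals $\max_y\{Z(y)-\#\{i\in I(y):x_i\ne y_i\}\}$. Certificates may use both sampled and unsampled points.

### 3.2 Discussion

For independent sampling, Talagrand's inequality gives (1) with $Kt/\epsilon$ as the last term (Massart, 2000). Equivalently, it gives (2) with $\sqrt{Rt}$ as the middle term. Theorem 1 falls short of this in the power of $\epsilon$, and we do not know whether $\epsilon^{-1}$ is possible for all strongly Rayleigh designs. For uniform sampling, the results of Section 2.1 are sharper.

The power of $\epsilon$ is immaterial in the two most common uses. For fixed $\epsilon$, as in localization, (1) is the independent bound up to constants. When $m\sigma^2\ge R^{3/2}$, (2) is Bernstein's bound for a single function, up to constants. This is the case for large $m$ if $\sigma$ is fixed and $R=O(\sqrt m)$.

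To compare with earlier general bounds, take a localized class with $m\sigma^2\asymp R\asymp d$. The Lipschitz bounds give deviations of order $\sqrt m$, which may far exceed $d$. Theorem 1 gives $d^{3/4}$, whatever $m$ and $N$ are.

Theorem 1 does not follow from tail bounds for single functions. Appendix C gives a design for which every $f(S)$ has a Laplace transform no larger than under independent sampling, and yet (2) fails.

### 3.3 Proof Sketch

Delete each point of $S$ with a small probability $\delta$, leaving a set $T$. Write each $f$ as $u-w$ with $w\ge0$, and replace $f(S)$ by $u(T)/(1-\delta)-w(S)$.

Given $T$, the modified supremum is a decreasing function of $S$. We bound its conditional entropy by revealing unsampled points at rates chosen so that their posterior inclusion probabilities are supermartingales for *every* value of $S$. The entropy carried by $T$ is then bounded by a two-scale argument, at the price of a factor $1/\delta$. This factor multiplies $R$ but not $m\sigma^2$.

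Finally, we choose $u$ so that the modification changes the supremum by $O(\sqrt\delta R)$. Deleting a point is harmful only where a chaining increment of $f$ is large and negative. We move exactly those parts into $w$. Detailed proofs are in Appendix B.

## 4 Excess Risk Bounds via Localized Complexities

**Assumptions 3.**

1. Some $h_N^*\in\mathcal H$ minimizes $L_N$. Write $\mathcal E(h)=L_N(h)-L_N(h_N^*)$.
2. The weighted excess losses $f_h(i)=\frac m{N\pi_i}\big(\ell_h(i)-\ell_{h_N^*}(i)\big)$ satisfy $\mathbb Ef_h^2(X_1)\le B\,\mathcal E(h)$.
3. For some $\kappa\ge1$, $\pi_i\ge m/(\kappa N)$ for all $i$.

For equal inclusion probabilities, $\kappa=1$ and these are the assumptions of Tolstikhin et al. (2014). Following Bartlett, Bousquet and Mendelson (2005), we localize by rescaling. For $r>0$ let
$$\mathcal G_r=\Big\{\frac r{\max(r,\mathcal E(h))}\big(\mathcal E(h)-f_h\big):h\in\mathcal H\Big\},$$
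$$\psi_S(r)=\frac1m\mathbb E\sup_{g\in\mathcal G_r}g(S),\qquad \psi_X(r)=\frac1m\mathbb E\sup_{g\in\mathcal G_r}\Big|\sum_{k=1}^mg(X_k)\Big| .$$
These are the localized complexities under the design and under independent sampling.

**Theorem 4.** *Let the design be strongly Rayleigh and let Assumptions 3 hold. Suppose $\psi_S(r)\le\sqrt{rr_S}$ for all $r>r_S$, and $\psi_X(r_X)\le r_X$ for some $r_X>0$. For all $t\ge1$ and $\epsilon\in(0,1]$, with probability at least $1-e^{-t}$,*
$$\mathcal E(\hat h_m)\le(1+\epsilon)\,r_S+\epsilon\,r_X+K\Big(\frac B\epsilon+\frac\kappa{\epsilon^3}\Big)\frac tm .$$

The complexity of independent sampling enters only with the factor $\epsilon$. Suppose a design achieves $r_S=o(r_X)$, while $mr_X\to\infty$ and $B,\kappa$ stay bounded. Then the excess risk is $o(r_X)$ in probability. A gain in expected complexity thus carries over to the risk bound. The proof is in Appendix D.

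## 5 Conclusion

Under every strongly Rayleigh design, suprema of bounded empirical processes concentrate around their own means, at a scale set by the variance and complexity of the class. Two questions remain open. One is whether $\epsilon^{-3}$ can be lowered to $\epsilon^{-1}$. The other is whether $m\sigma^2$ can be replaced by the variance under the design.

## Appendix A. Known Results Used in the Proofs

We use four properties of a strongly Rayleigh set $S$ (Borcea et al., 2009; for (R3), Pemantle and Peres, 2014). Only (R3) requires a fixed size.

- **(R1)** The property is preserved by conditioning on $i\in S$ or $i\notin S$, by restriction to a subset of the population, and by complementation. It is also preserved by reweighting the law by $\prod_{i\in S}z_i$ with $z_i>0$, and by deleting points independently.
- **(R2)** The indicators of the points are negatively associated. In particular their covariances are nonpositive, and $\mathbb P\{j\in S\mid A\subseteq S\}\le\pi_j$ for $j\notin A$.
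- **(R3)** If $0<\pi_i<1$, the laws of $S$ given $i\in S$ and given $i\notin S$ can be coupled so that the two sets differ by exchanging $i$ for one other point.
- **(R4)** For $z_i>0$, $\ \mathbb E\prod_{i\in S}z_i\le\exp\sum_i\pi_i(z_i-1)$.

Property (R4) is the tangent inequality at $(1,\dots,1)$ for the logarithm of the generating polynomial. This logarithm is concave on the positive orthant by Gårding (1959), applied to the homogenized polynomial.

Let $\operatorname{Ent}F=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. We use the duality inequality
$$\mathbb E[FY]\le\operatorname{Ent}F+\mathbb EF\,\log\mathbb Ee^Y.\tag{3}$$
The function $\phi(a,b)=a\log(a/b)-a+b$ is jointly convex on $(0,\infty)^2$, and
$$\frac{(a-b)^2}{2\max(a,b)}\le\phi(a,b)\le\frac{(a-b)^2}b.\tag{4}$$

Write $\pi(g)=\sum_i\pi_ig(i)$ and $\|g\|_2^2=\pi(g^2)=m\,\mathbb Eg^2(X_1)$. Let $\gamma_1,\gamma_2$ denote the generic chaining functionals.

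**Theorem 5** (Bednorz and Martynek, 2022; Talagrand, 2021, Theorem 6.8.3). *There is a decomposition $\mathcal F\subseteq\mathcal F_1+\mathcal F_2$ with $0\in\mathcal F_1$ and*
$$\gamma_2(\mathcal F_1,\|\cdot\|_2)+\gamma_1(\mathcal F_1,\|\cdot\|_\infty)+\mathbb E\sup_{g\in\mathcal F_2}\sum_{k=1}^m|g(X_k)|\le KR.$$

For finite $\mathcal F$ we use the following form. Take the common refinement of the two admissible sequences of partitions, and choose a representative in each cell. Each $f$ then has a chain $0=f_0,f_1,f_2,\dots$ that is eventually equal to some $f_\infty$. As $f$ varies, $(f_0,\dots,f_n)$ takes at most $2^{2^n}$ values. With $\Delta_n=f_n-f_{n-1}$ and $\tilde f=|f-f_\infty|$,
$$\sum_{n\ge1}\big(2^{n/2}\|\Delta_n\|_2+2^n\|\Delta_n\|_\infty\big)\le KR,\qquad\mathbb E\max_f\sum_{k=1}^m\tilde f(X_k)\le KR.\tag{5}$$
Truncating all $f_n$ to $[-1,1]$ increases neither $|\Delta_n|$ nor $\tilde f$. We therefore assume $|f_n|\le1$.

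## Appendix B. Proofs for Section 3

We write $A+i$ and $A-i$ for adding and removing a point.

### B.1 Entropy Inequalities

The first lemma is a form of entropic independence (Anari et al., 2021). The second is the analogue of an inequality of Wu (2000) for Poisson processes, and is closely related to Cryan et al. (2021). We include both proofs.

**Lemma 6.** *If $S$ is strongly Rayleigh, of fixed or random size, and $F=F(S)>0$, then*
$$\sum_i\pi_i\,\phi\big(\mathbb E[F\mid i\in S],\mathbb EF\big)\le\operatorname{Ent}F.$$

*Proof.* Normalize $\mathbb EF=1$ and let $z_i=\mathbb E[F\mid i\in S]$. Apply (3) with $Y=\sum_{i\in S}\log z_i$, and then (R4). This gives $\operatorname{Ent}F\ge\sum_i\pi_i(z_i\log z_i-z_i+1)$. ∎

**Lemma 7.** *If $T$ is strongly Rayleigh, of fixed or random size, and $F>0$ is defined on all sets, then*
$$\operatorname{Ent}F(T)\le\mathbb E\sum_{i\in T}\phi\big(F(T),F(T-i)\big).$$

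*Proof.* Both sides are continuous in the law of $T$. After deleting points with a small probability, we may assume that the support is closed under taking subsets.

Reveal the points of $T$ at independent uniform times in $[0,1]$, and let $T_s$ be the set revealed by time $s$. Given $T_s=A$, the law of $T$ is conditioned on $A\subseteq T$ and reweighted by $(1-s)^{|T|}$, so it is strongly Rayleigh. Let $p_i(s,A)$ be its inclusion probabilities and $F_s(A)$ the mean of $F$ under it. Let $\Phi(s)=\mathbb E\operatorname{Ent}(F\mid T_s)$.

A point $i\notin T_s$ appears at rate $p_i(s,T_s)/(1-s)$. The martingale $F_s(T_s)$ then jumps to $F_s(T_s+i)$, the posterior mean of $F$ given $i\in T$. Hence, by Lemma 6,
$$-\Phi'(s)=\frac1{1-s}\,\mathbb E\sum_{i\notin T_s}p_i(s,T_s)\,\phi\big(F_s(T_s+i),F_s(T_s)\big)\le\frac{\Phi(s)}{1-s}.$$
So $\Phi(s)/(1-s)$ is nondecreasing. Since $\Phi(s)\to0$ as $s\to1$, we get $\operatorname{Ent}F=\Phi(0)\le\lim_{s\to1}(-\Phi'(s))$.

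To compute the limit, use $\mathbb P\{T_s=A\}\,p_i(s,A)/(1-s)=\mathbb P\{T_s=A+i\}/s$. This gives
$$-\Phi'(s)=\frac1s\,\mathbb E\sum_{i\in T_s}\phi\big(F_s(T_s),F_s(T_s-i)\big).$$
As $s\to1$, $F_s(A)\to F(A)$ for every $A$ in the support, and the claim follows. ∎

The next lemma treats decreasing functions, with a variance weighted by the inclusion probabilities. Its proof is a localization scheme in the sense of Chen and Eldan (2022). Anari, Liu and Vuong (2022) studied the removal of unsampled points at uniform rates. We use adaptive rates, which avoid logarithmic factors.

**Lemma 8.** *Let $S$ be strongly Rayleigh of fixed size. Let $H(A)=\max_k\{b_k-w_k(A)\}$ for finitely many functions $0\le w_k\le2$. For $|\lambda|\le1$,*
$$\operatorname{Ent}e^{\lambda H(S)}\le K\lambda^2\max_k\pi(w_k^2)\;\mathbb Ee^{\lambda H(S)}.$$

*Proof.* Put $F=e^{\lambda H}$ and let $\mu$ be the law of $S$.

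*Step 1: the process.* We construct a decreasing family of sets $C_s\supseteq S$, $s\in[0,1]$, starting from $C_0=\{j:\pi_j>0\}$. Each $j\in C_s\setminus S$ is removed at rate $r_j=q_j/p_j$. Here $q_j=1-p_j$, and $p_j=p_j(s)$ are the inclusion probabilities of
$$\mu_s(A)\propto\mu(A)\,\mathbf 1\{A\subseteq C_s\}\exp\Big(\sum_{j\in A}\int_0^sr_j\Big).$$
By Bayes' formula, $\mu_s$ is the law of $S$ given the history of removals. It is strongly Rayleigh by (R1).

For $i\neq j$, let $c_{ij}\ge0$ be minus the covariance of the indicators of $i$ and $j$ under $\mu_s$. The size is fixed, so $\sum_{i\ne j}c_{ij}=p_jq_j$. Between removals,
$$p_j'=\sum_{i\in C_s-j}c_{ij}(r_j-r_i).$$
When $i\ne j$ is removed, $p_j$ increases by $c_{ij}/q_i$. The smallest $p_j$ has the largest $r_j$, so $\min_{j\in C_s}p_j$ never decreases. The rates are therefore bounded, and the process is well defined.

*Step 2: few points survive.* Condition on $S$ and fix $j\notin S$. When $j$ is removed, $p_j$ drops to zero. Until then, the total drift of $p_j$, including jumps, is
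$$r_jp_jq_j-\sum_{i\in C_s-j}c_{ij}r_i+\sum_{i\in(C_s\setminus S)-j}\frac{c_{ij}}{p_i}-r_jp_j\ \le\ -r_jp_j^2+\sum_{i\in C_s-j}c_{ij}\Big(\frac1{p_i}-r_i\Big)=0.$$
The last equality uses $1/p_i-r_i=1$ and $r_jp_j^2=p_jq_j$. Thus $\mathbb E[p_j(s)\mid S]\le\pi_j$.

Let $y(s)=\mathbb P\{j\in C_s\mid S\}$. By the Cauchy–Schwarz inequality,
$$y'=y-\mathbb E\Big[\frac{\mathbf 1\{j\in C_s\}}{p_j}\,\Big|\,S\Big]\le y-\frac{y^2}{\pi_j}.$$
Hence $(e^s/y)'\ge e^s/\pi_j$. Integrating over $[0,1]$ gives
$$\mathbb P\{j\in C_1\mid S\}\le2\pi_j\qquad\text{for every }S\text{ and every }j\notin S.\tag{6}$$

*Step 3: a fixed fraction of the entropy survives.* Let $\Phi(s)=\mathbb E\operatorname{Ent}_{\mu_s}F$. Let $\bar F$ be the mean of $F$ under $\mu_s$, and let $F_j^0$ and $F_j^1$ be its means given $j\notin S$ and $j\in S$. Given only the history, $j$ is removed at rate $r_jq_j$. Therefore
$$-\Phi'(s)=\mathbb E\sum_{j\in C_s:\,q_j>0}r_jq_j\,\phi(F_j^0,\bar F).$$
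An exchange of two points changes $H$ by at most $2$, so (R3) gives $F_j^1\le e^2\bar F$. Also $q_j(F_j^0-\bar F)=-p_j(F_j^1-\bar F)$. By (4),
$$r_jq_j\,\phi(F_j^0,\bar F)\le p_j\frac{(F_j^1-\bar F)^2}{\bar F}\le2e^2p_j\,\phi(F_j^1,\bar F).$$
Lemma 6 now yields $-\Phi'\le2e^2\Phi$. Thus $\operatorname{Ent}F\le K\Phi(1)$.

*Step 4: conclusion.* Let $k(S)$ attain the maximum in $H(S)$. Then $0\le H(S)-H(S+j)\le w_{k(S)}(j)$. Apply Lemma 7 to the set $C_1\setminus S$ under $\mu_1$, and use (4):
$$\Phi(1)\le\mathbb E\sum_{j\in C_1\setminus S}\phi\big(F(S),F(S+j)\big)\le K\lambda^2\,\mathbb E\Big[F(S)\sum_{j\in C_1\setminus S}w_{k(S)}(j)^2\Big].$$
Condition on $S$ and apply (6). ∎

### B.2 The Thinned Supremum

Consider a finite class of functions $f=u_f-w_f$ with $|u_f|\le1$ and $0\le w_f\le2$. Let $Z=\max_f\{a_f+f(S)\}$. Fix $\delta\in(0,1/2]$, and obtain $T$ by deleting each point of $S$ independently with probability $\delta$.

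Since $|S|$ is fixed, the law of $S$ given $T=A$ is its law given $A\subseteq S$. With $p_i(A)=\mathbb P\{i\in S\mid A\subseteq S\}$,
$$\mathbb P\{T=A+i\}=\frac{1-\delta}\delta\,p_i(A)\,\mathbb P\{T=A\}\qquad(i\notin A).\tag{7}$$
Define $\xi(g)=g(T)-(1-\delta)g(S)$ and
$$G=G(T,S)=\max_f\Big\{a_f+\frac{u_f(T)}{1-\delta}-w_f(S)\Big\},$$
$$\Sigma=\max_f\sum_{i\in S}u_f(i)^2,\qquad\Xi=\max_f\,\xi(u_f)_+,\qquad\Omega=\max_fw_f(S\setminus T).$$
Put $V=\delta\Sigma+\Xi+\mathbb E[\Omega\mid T]$. By Jensen's inequality and the definition of $\Xi$,
$$Z\le\mathbb E[G\mid S],\qquad G\le Z+2\Xi.\tag{8}$$

The next proof follows the two-scale scheme for log-Sobolev inequalities (see Grunewald et al., 2009).

**Lemma 9.** *For $|\lambda|\le c$, $\ \operatorname{Ent}e^{\lambda G}\le K\lambda^2\delta^{-1}\,\mathbb E[Ve^{\lambda G}]$.*

*Proof.* Let $F(A)=\mathbb E[e^{\lambda G(A,S)}\mid A\subseteq S]$ and $E_0=\mathbb E\operatorname{Ent}(e^{\lambda G}\mid T)$. The chain rule gives
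$$\operatorname{Ent}e^{\lambda G}=E_0+\operatorname{Ent}F(T).$$

*Step 1: the conditional entropy.* Given $T$, Lemma 8 applies to $G$ as a function of $S\setminus T$. Moreover $\max_f\sum_{j\notin T}p_j(T)w_f(j)^2\le2\,\mathbb E[\Omega\mid T]$. Hence
$$E_0\le K\lambda^2\,\mathbb E\big[e^{\lambda G}\,\mathbb E[\Omega\mid T]\big].\tag{9}$$

*Step 2: the entropy carried by $T$.* For $i\in A$, put $F_i(A)=\mathbb E[e^{\lambda G(A-i,S)}\mid A\subseteq S]$. The ratio $F(A)/F_i(A)$ lies in $[e^{-2},e^2]$, because $|u_f|/(1-\delta)\le2$. The ratio $F_i(A)/F(A-i)$ lies in the same interval, by (R3) for the law of $S$ given $A-i\subseteq S$. Lemma 7 and (4) therefore give
$$\operatorname{Ent}F(T)\le K\,\mathbb E\sum_{i\in T}\phi\big(F(T),F_i(T)\big)+K\,\mathbb E\sum_{i\in T}\phi\big(F_i(T),F(T-i)\big).$$
By (7), the second expectation equals
$$\frac{1-\delta}\delta\,\mathbb E\sum_{i\notin T}p_i(T)\,\phi\big(F_i(T+i),F(T)\big).$$
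Here $F_i(T+i)$ is the mean of $e^{\lambda G(T,S)}$ given $T$ and $i\in S$. By Lemma 6, the display is at most $E_0/\delta$.

Let $G_i=G(T-i,S)$ and $D_i=G-G_i$. By joint convexity of $\phi$ and (4), the first expectation is at most $K\lambda^2I$, where $I=\mathbb E[e^{\lambda G}\sum_{i\in T}D_i^2]$. So
$$\operatorname{Ent}e^{\lambda G}\le K\lambda^2I+KE_0/\delta.\tag{10}$$

*Step 3: the increments.* Fix a rule that selects a maximizing $f$ for each pair $(T,S)$. Let $\alpha=u_f/(1-\delta)$ for the maximizer at $(T,S)$. Let $\beta_i=u_f(i)/(1-\delta)$ for the maximizer at $(T-i,S)$. Then $-2\le\beta_i\le D_i\le\alpha(i)\le2$, which implies
$$D_i^2\le\alpha(i)^2+4\big(\alpha(i)-\beta_i\big).$$
Consequently
$$I\le4\,\mathbb E[\Sigma e^{\lambda G}]+4e^2J,\qquad J=\mathbb E\sum_{i\in T}e^{\lambda G_i}\big(\alpha(i)-\beta_i\big).$$
Given $S$, the deletions are independent. The substitution $T-i\to T$ therefore shows that
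$$\mathbb E\sum_{i\in T}e^{\lambda G_i}\beta_i=\frac{1-\delta}\delta\,\mathbb E\big[e^{\lambda G}\alpha(S\setminus T)\big].$$
Since $\alpha(T)-\frac{1-\delta}\delta\alpha(S\setminus T)=\xi(\alpha)/\delta\le2\Xi/\delta$, we obtain
$$J\le\frac2\delta\,\mathbb E[\Xi e^{\lambda G}]+\mathbb E\sum_{i\in T}\big(e^{\lambda G_i}-e^{\lambda G}\big)\alpha(i).$$
The last term is at most $\frac12e^2|\lambda|\big(I+4\,\mathbb E[\Sigma e^{\lambda G}]\big)$. For $|\lambda|\le1/(4e^4)$, the multiple of $I$ can be absorbed. This leaves
$$I\le K\,\mathbb E\big[(\Sigma+\Xi/\delta)e^{\lambda G}\big].$$
Combine this with (9) and (10). ∎

**Lemma 10.** *Suppose $\log\mathbb Ee^{\theta V}\le M$ for some $\theta>0$. For $t\ge1$, with probability at least $1-2e^{-t}$,*
$$|Z-\mathbb EZ|\le2\Xi+2\,\mathbb E\Xi+K_\theta\,\frac{\sqrt{Mt}+t}{\sqrt\delta},$$
*where $K_\theta$ depends only on $\theta$.*

*Proof.* By (3), $\theta\,\mathbb E[Ve^{\lambda G}]\le\operatorname{Ent}e^{\lambda G}+M\,\mathbb Ee^{\lambda G}$. For $|\lambda|\le c_\theta\sqrt\delta$, Lemma 9 then gives $\operatorname{Ent}e^{\lambda G}\le K_\theta\lambda^2(M/\delta)\,\mathbb Ee^{\lambda G}$. By Herbst's argument,
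$$\log\mathbb Ee^{\lambda(G-\mathbb EG)}\le K_\theta\lambda^2M/\delta\qquad(|\lambda|\le c_\theta\sqrt\delta).$$
Now use (8). For the upper tail, $\mathbb Ee^{\lambda Z}\le\mathbb Ee^{\lambda G}$ when $\lambda>0$, and $\mathbb EG\le\mathbb EZ+2\,\mathbb E\Xi$. For the lower tail, $Z-\mathbb EZ\ge G-\mathbb EG-2\Xi$. Chernoff's bound finishes both cases. ∎

**Proof of Theorem 2.** The range of $Z$ has length at most $L$, so we may assume $t\le L$. Take $u_f=f_+$ and $w_f=f_-$. Then $\Sigma\le L$, $\Omega\le L$ and $\Xi\le\delta L$, so $V\le2L$. Lemma 10, with $\theta=1$ and $2t$ in place of $t$, bounds the deviation by $K(\delta L+\sqrt{Lt/\delta})$. Choose $\delta=\frac12(t/L)^{1/3}$. ∎

### B.3 Splitting a General Class

**Lemma 11.** *Let $W(A)=\max_gg(A)$ over a finite class of functions with values in $[0,1]$. Then*
$$\log\mathbb Ee^{W(S)/2}\le4\,\mathbb E\max_g\sum_{k=1}^mg(X_k).$$

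*Proof.* Thin $S$ with $\delta=1/2$. Then $W(S)/2\le\mathbb E[W(T)\mid S]$. By (7) and (R2), the probability that $j\in T$, given all other coordinates of $T$, is at most $\pi_j/(1+\pi_j)\le1-e^{-\pi_j}$.

Hence $T$ is stochastically dominated by the set $\Pi$ of points hit by $n$ independent draws from $\pi/m$, where $n$ is Poisson with mean $m$. The indicators of $\Pi$ are independent, and $W$ is a self-bounding function of them. By Theorem 6.12 of Boucheron, Lugosi and Massart (2013),
$$\log\mathbb Ee^{W(S)/2}\le\log\mathbb Ee^{W(\Pi)}\le(e-1)\,\mathbb EW(\Pi).$$
Split the draws into $\lceil n/m\rceil$ groups of at most $m$, and use $\mathbb E\lceil n/m\rceil\le2$. ∎

**Lemma 12.** *Let $\mathcal F$ be as in Section 3 and finite, and let $v=m\sigma^2$. For each $\delta\in(0,1/2]$ there is a splitting $f=u_f-w_f$, with $|u_f|\le1$ and $0\le w_f\le2$, that has the following property. For every $t\ge1$, with probability at least $1-Ke^{-t}$,*
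$$\Xi\le K\big(\sqrt\delta R+\sqrt{\delta vt}+t\big),\qquad\Omega\le K(R+t),\qquad\Sigma\le K\big(v+R/\sqrt\delta+t\big).$$

*Proof.* *Step 1: construction.* Take the chain (5) of $f$. Put $\tau_n=\sqrt\delta\,2^{-n/2}\|\Delta_n\|_2$ and define
$$U_0=0,\qquad U_n=\min\big\{1,\ U_{n-1}+\max(\Delta_n,-\tau_n)\big\},$$
$$d_n=U_n-U_{n-1},\qquad g_n=(-\Delta_n-\tau_n)_+.$$
As $f$ varies, each of these functions takes at most $2^{2^n}$ values. By induction,
$$|d_n|\le|\Delta_n|,\qquad d_n\ge-\tau_n,\qquad f_n\le U_n\le\min\Big\{1,\ f_n+\sum_{l\le n}g_l\Big\}.$$
Let $U_\infty$ be the eventual value of $U_n$, and set
$$u_f=\min\{1,U_\infty+\tilde f\},\qquad w_f=u_f-f.$$
Then $f\le u_f\le1$, which gives the stated ranges. Also
$$0\le u_f-U_\infty\le\tilde f,\qquad w_f\le\sum_ng_n+2\tilde f.$$
If $\Delta_n\ne0$ then $g_n\le\Delta_n^2/\tau_n$, and otherwise $g_n=0$. So (5) gives
$$\sum_n\pi(g_n)\le KR/\sqrt\delta,\qquad\pi(\tilde f)\le KR.\tag{11}$$

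Symmetrization and contraction give $\mathbb E\max_f\sum_kf^2(X_k)\le v+KR$. Apply Lemma 11 to the classes $\{\tilde f/2\}$ and $\{f^2\}$. With probability at least $1-2e^{-t}$,
$$\max_f\tilde f(S)\le K(R+t),\qquad\max_f\sum_{i\in S}f(i)^2\le K(v+R+t).\tag{12}$$

*Step 2: bounds for one function.* Let $\eta_i$ be the deletion indicators, so that $\xi(g)=\sum_{i\in S}g(i)(\delta-\eta_i)$. If $g\ge-\tau$ with $\tau\ge0$, each term is at most $b=\tau+\delta\|g\|_\infty$. Apply (R4) with $z_i=\mathbb Ee^{\lambda g(i)(\delta-\eta_i)}$, and use $e^y\le1+y+y^2$ for $y\le1$. This gives $\log\mathbb Ee^{\lambda\xi(g)}\le\lambda^2\delta\|g\|_2^2$ for $0\le\lambda\le1/b$. Hence, with probability at least $1-e^{-x}$,
$$\xi(g)\le2\sqrt{\delta x}\,\|g\|_2+(\tau+\delta\|g\|_\infty)\,x.\tag{13}$$
For $g\ge0$, use (R4) with $e^y-1\le2y$ on $[0,1]$. Each of the following then holds with probability at least $1-e^{-x}$:
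$$g(S\setminus T)\le2\delta\,\pi(g)+\|g\|_\infty x,\qquad g(S)\le2\pi(g)+\|g\|_\infty x.\tag{14}$$

*Step 3: chaining.* Choose $n_0\ge0$ with $t\le2^{n_0}<2t$. At each level $n\ge n_0$ take $x=2^{n+1}$.

- At level $n_0$, apply (13) to all $U_{n_0}$ with $\tau=1$, and apply (14) to all $\bar g=\min\{2,\sum_{l\le n_0}g_l\}$.
- At level $n>n_0$, apply (13) to all $d_n$ with $\tau=\tau_n$, and apply (14) to all $g_n$.

The total failure probability is at most $3\sum_{n\ge n_0}2^{2^n}e^{-2^{n+1}}\le6e^{-t}$. Assume from now on that all these bounds and (12) hold.

We have $\xi(u_f-U_\infty)\le\delta\tilde f(S)\le K\delta(R+t)$. By (5),
$$\sum_{n>n_0}\xi(d_n)\le K\sum_n\big(\sqrt\delta\,2^{n/2}\|\Delta_n\|_2+\delta\,2^n\|\Delta_n\|_\infty\big)\le K\sqrt\delta R.$$
By (11), $\|U_\infty-f\|_2^2\le2\pi(|U_\infty-f|)\le KR/\sqrt\delta$. By (5), $\|U_\infty-U_{n_0}\|_2\le KR/\sqrt t$. Therefore
$$\xi(U_{n_0})\le K\sqrt{\delta t}\,\Big(\sqrt v+\sqrt R\,\delta^{-1/4}+R/\sqrt t\Big)+Kt\le K\big(\sqrt{\delta vt}+\sqrt\delta R+t\big).$$
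Adding these three estimates proves the bound on $\Xi$.

Next, $w_f\le\bar g+\sum_{n>n_0}g_n+2\tilde f$, and $\|g_n\|_\infty\le\|\Delta_n\|_\infty$. Summing (14) and using (5), (11) and (12) gives
$$w_f(S\setminus T)\le K(R+t),\qquad w_f(S)\le K(R/\sqrt\delta+t).$$
The first inequality bounds $\Omega$. The second bounds $\Sigma$, by (12) and $u_f^2\le2f^2+4w_f$. ∎

**Proof of Theorem 1.** There are finitely many possible samples, so by passing to a limit we may assume that $\mathcal F$ is finite. Let $Z=\max_f\{a_f+f(S)\}$ and use the splitting of Lemma 12. Integrating its tail bounds gives
$$\mathbb E\Xi\le K\big(\sqrt\delta R+\sqrt{\delta v}+1\big),\qquad\log\mathbb Ee^{c(\delta\Sigma+\Xi+\Omega)}\le K(R+\delta v+1).$$
By the Cauchy–Schwarz and Jensen inequalities, the second bound also holds for $\log\mathbb Ee^{cV/2}$. Lemmas 10 and 12 show that, with probability at least $1-Ke^{-t}$,
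$$|Z-\mathbb EZ|\le K\Big(\sqrt\delta R+\sqrt{vt}+\sqrt{\frac{Rt}\delta}+\frac t{\sqrt\delta}\Big)\le K_0\Big(\sqrt\delta R+\sqrt{vt}+\frac t{\delta^{3/2}}\Big),$$
where $K_0\ge2$ is absolute. Take $\sqrt\delta=\epsilon/K_0$ and replace $t$ by $t+\log K$. This proves (1).

For (2), take $\epsilon=(t/R)^{1/4}$ if $t<R$, and $\epsilon=1$ otherwise. ∎

## Appendix C. Further Discussion of Section 3

We show that Laplace domination of single functions does not imply Theorem 1. Split the population into two halves of size $n=r^2$, and let $m=2n-r$. Draw $k$ from the binomial law with parameters $m$ and $1/2$, conditioned on $|k-m/2|\le r/2$. Sample $k$ points from the first half and $m-k$ from the second, uniformly without replacement.

For any $f$, let $z_1$ and $z_2$ be the averages of $e^f$ over the two halves. Then
$$\mathbb Ee^{f(S)}\le\mathbb E\,z_1^kz_2^{m-k}\le\Big(\frac{z_1+z_2}2\Big)^m=\mathbb Ee^{\sum_lf(X_l)}.$$
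The first inequality is Hoeffding's reduction within each half. The second holds because symmetric truncation decreases $\mathbb E\cosh(\lambda(k-m/2))$.

Now let $\mathcal F$ consist of the functions $r/N-\mathbf 1_A$, where $A$ ranges over the $r$-subsets of the first half. Then $m\sigma^2\le r$, and Bernstein's inequality with a union bound gives $R\le Kr\log r$. Up to an additive constant, $Q_m'$ equals $n-k$. The law of $n-k$ is within constant factors of the uniform law on $\{0,\dots,r\}$. So $Q_m'$ fluctuates on the scale $r$, whereas (2) would give $(r\log r)^{3/4}$.

## Appendix D. Proof for Section 4

**Proof of Theorem 4.** The functions in $\mathcal G_r$ are centered, are bounded by $2\kappa$, and have variance at most $Br$. The function $\psi_X$ is nondecreasing and $\psi_X(r)/r$ is nonincreasing, so $\psi_X(r)\le r+r_X$.

Apply Theorem 1 to $\mathcal G_r/(2\kappa)$, with $\gamma=\epsilon/8$ in place of $\epsilon$. For fixed $r>r_S$, with probability at least $1-e^{-t}$,
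$$\frac1m\sup_{g\in\mathcal G_r}g(S)\le\sqrt{rr_S}+\gamma(r+r_X)+K\sqrt{\frac{Brt}m}+\frac{2K\kappa t}{\gamma^3m}\le\frac{r+r_S}2+2\gamma r+\gamma r_X+D,$$
where $D=\big(K^2B/(4\gamma)+2K\kappa/\gamma^3\big)\,t/m$.

Choose $r=(1+\epsilon)(r_S+2\gamma r_X+3D)$. Since $(1+\epsilon)(1-4\gamma)\ge1$, the right side is strictly less than $r$.

On the other hand, $f_{\hat h_m}(S)/m=\hat L_m(\hat h_m)-\hat L_m(h_N^*)\le0$. If $\mathcal E(\hat h_m)>r$, the member $g$ of $\mathcal G_r$ associated with $\hat h_m$ would satisfy $g(S)/m\ge r$, a contradiction. Hence $\mathcal E(\hat h_m)\le r$ on this event, which gives the stated bound. ∎
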